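\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bw}{\boldsymbol{w}}

\title{A Short Proof of the Oracle Inequality for Partial Identification Learning with Categorical Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the oracle inequality of Hruza, Morzywo{\l}ek, Zeitler, Bhatt and Sachs for individualized treatment rules under partial identification. The proof reads the quadratic penalty of the estimator as the exponent of a Gaussian density. Translating that density once bounds the penalized deviation of the empirical risk for all candidate functions at the same time. The only inequalities needed are Jensen's inequality and Hoeffding's lemma. There is no chaining, symmetrization or contraction, and no bound on the norm of the estimator. We recover the full rate $(n\lambda)^{-1/2}+n^{-\alpha}+n^{-\beta}$ with explicit constants. For separable function spaces the entropy assumption is not used.
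\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) chooses a treatment from the covariates of a patient. Under unmeasured confounding the data do not determine the mean outcome of each treatment, but they often confine it to an interval \cite{Manski,BalkePearl}. Pu and Zhang \cite{PuZhang} showed how to learn a binary ITR from such intervals. Hruza et al.\ \cite{Hruza} treat any finite number of treatments by minimizing a penalized softmax surrogate of the worst-case risk. Their main guarantee is an oracle inequality for this nonconvex estimator \cite[Theorem 5.2]{Hruza}.

Their proof confines the estimator to a ball, splits the estimation error into five terms, and transfers covering numbers from the ball to the loss class. It then applies a maximal inequality \cite[Theorem 2.14.1]{vdVW} that rests on symmetrization and chaining. The shortest alternative we know is the standard Rademacher argument. It symmetrizes, removes the loss by Maurer's vector-contraction inequality \cite{Maurer}, and computes the Rademacher complexity of a Hilbert ball \cite{BM}. That route also avoids covering numbers, but it moves the work into the contraction inequality, which is proved by a Khintchine-type inequality and an induction over the observations.

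A third approach is PAC-Bayesian: perturb the function by Gaussian noise and change measure \cite{McAllester,LST}. Audibert and Catoni \cite{AC} used this device to control empirical processes. London and Sandler \cite{LS} applied it to softmax policies and bounded the risk of the perturbed policy. To return to the unperturbed function, one has to control the error made by smoothing. For smooth losses this has been done by a further uniform convergence argument, with covering numbers by Zhang, Li and Ju \cite{ZLJ}, and with Rademacher complexities by Nakakita \cite{Nakakita} and Lemire Paquin et al.\ \cite{LCG}.

In this paper we observe that the oracle inequality needs no such further argument. A deterministic bound on the smoothing error is enough, provided that the penalty $\lambda\|f\|^2$ stays inside the supremum, much as a quadratic term does in offset complexities \cite{LRS}. We use noise with density proportional to $\exp(-t\lambda\|\cdot\|^2)$. Translating the noise by $f$ then costs exactly the penalty of $f$. What remains is a smoothing error of order $1/(t\lambda)$ and a sampling error of order $t/n$, and these balance at $(n\lambda)^{-1/2}$. The same estimates on a ball of radius $\lambda^{-1/2}$, with the penalty discarded, would give only $(n\lambda)^{-1/3}$. The change of measure is classical, and our smoothing bound is a variant of one in \cite[Section 4.2]{LS}. Our contribution is the proof obtained by combining them in this way, and we derive both below.

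Section~\ref{sec:setup} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. The auxiliary statements are in Appendix~\ref{apx:additional} and all proofs are in Appendix~\ref{apx:proofs}.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

We work in the setting of \cite{Hruza}. There are $n$ independent and identically distributed observations with covariates $\bX_i\in\cX\subseteq\mathbb{R}^d$, and $\bX$ is an independent copy of $\bX_1$. The treatments are $a\in\{1,\dots,k\}$, where $k\ge2$. Measurable functions $L_a\le U_a$ bound the conditional mean outcome under treatment $a$. How these bounds are derived plays no role here. The worst-case loss of a treatment and the worst-case risk of a policy $g$ are
\[
\cL(\bx,a):=\max_{b\ne a}U_b(\bx)-L_a(\bx),\qquad \cR(g):=\E[\cL(\bX,g(\bX))].
\]
The minimax policy is $g^*(\bx):=\arg\min_a\cL(\bx,a)$. Ties are always resolved in favor of the smallest index.

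\subsection{Surrogate Loss and Estimator}

Let the unit vectors $\bw_1,\dots,\bw_k\in\mathbb{R}^{k-1}$ be the vertices of a centered regular simplex \cite{ZhangLiu}, and let $\cG$ be the set of measurable maps $\cX\to\mathbb{R}^{k-1}$. Each $f\in\cG$ gives a policy $g_f(\bx):=\arg\max_a\langle\bw_a,f(\bx)\rangle$ and softmax weights
\begin{equation}\label{eq:softmax}
p_a(\bx,f):=\frac{e^{\langle\bw_a,f(\bx)\rangle}}{\sum_b e^{\langle\bw_b,f(\bx)\rangle}}
=\Big(\sum_b e^{\langle\bw_b-\bw_a,f(\bx)\rangle}\Big)^{-1}.
\end{equation}
The surrogate loss and surrogate risk are
\[
\cL^s(\bx,f):=\sum_a p_a(\bx,f)\cL(\bx,a),\qquad \cR^s(f):=\E_{\bX}[\cL^s(\bX,f)].
\]

The sample is split into fixed parts $I_1$ and $I_2$, with $m:=|I_2|$ of order $n$. The first part yields estimates $\hat L_a,\hat U_a$, and $\hat\cL$ is the worst-case loss computed from them. Let $\cF\subseteq\cG$ be a vector space with an inner product $\langle\cdot,\cdot\rangle_\cF$ and induced norm $\|\cdot\|$. It need not be complete. For $\lambda>0$, the estimator $\hat f_s$ minimizes over $\cF$ the criterion
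\[
\hat\cR^s(f):=\frac1m\sum_{i\in I_2}\sum_a p_a(\bX_i,f)\hat\cL(\bX_i,a)+\lambda\|f\|^2 .
\]

\section{Theoretical Properties}\label{sec:theory}

We first recall how the surrogate risk controls the worst-case risk. The result and its argument are those of \cite[Theorem 5.1]{Hruza}, where $\cL(\bx,\cdot)$ is also assumed to have a unique minimizer.

\begin{theorem}\label{thm:calibration}
If $\E[\max_a|\cL(\bX,a)|]<\infty$, then $\inf_{\cG}\cR^s=\cR(g^*)$, and every $f\in\cG$ satisfies
\[
0\le\cR(g_f)-\cR(g^*)\le k\Big(\cR^s(f)-\inf_{\cG}\cR^s\Big).
\]
\end{theorem}

The hypotheses of the oracle inequality are the following, numbered as in \cite{Hruza}.

\begin{assumption}[Boundedness]\label{asm:bounded}
For some $M>0$, all of $L_a,U_a,\hat L_a,\hat U_a$ take values in $[-M,M]$ almost everywhere.
\end{assumption}

\begin{assumption}[Entropy]\label{asm:entropy}
For some $C>0$ and $v\in(0,2)$, the covering numbers of the unit ball $\mathcal{B}_0$ of $\cF$ obey $\log N(\epsilon,\mathcal{B}_0,L_2(Q))\le C\epsilon^{-v}$ for every $\epsilon>0$ and every discrete probability measure $Q$.
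\end{assumption}

\begin{assumption}[Population minimizer]\label{asm:popmin}
The function $\cR^s(f)+\lambda\|f\|^2$ attains its infimum on $\cF$.
\end{assumption}

\begin{assumption}[Empirical minimizer]\label{asm:empmin}
The criterion $\hat\cR^s$ attains its infimum on $\cF$, at $\hat f_s$.
\end{assumption}

\begin{assumption}[Rates for the bounds]\label{asm:rates}
For some $\alpha,\beta>0$ and all $a$, we have $\E|\hat L_a(\bX)-L_a(\bX)|=O(n^{-\alpha})$ and $\E|\hat U_a(\bX)-U_a(\bX)|=O(n^{-\beta})$.
\end{assumption}

\begin{assumption}[Supremum norm]\label{asm:norm}
For some $\kappa>0$, every $f\in\cF$ satisfies $\|f\|_\infty:=\sup_{\bx}\max_j|f^j(\bx)|\le\kappa\|f\|$.
\end{assumption}

The bound involves the regularization error and the error in the estimated bounds,
\begin{align*}
a_\cF(\lambda)&:=\inf_{f\in\cF}\{\cR^s(f)+\lambda\|f\|^2\}-\inf_{\cF}\cR^s,\\
\delta(\bx)&:=\max_a|\hat L_a(\bx)-L_a(\bx)|+\max_a|\hat U_a(\bx)-U_a(\bx)|.
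\end{align*}
As in the proof in \cite{Hruza}, the risk of $\hat f_s$ is averaged over the training sample.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Under Assumptions \ref{asm:bounded}--\ref{asm:norm}, for every $\lambda>0$,
\begin{align*}
\E[\cR^s(\hat f_s)]-\inf_{\cF}\cR^s
&\le a_\cF(\lambda)+8\kappa\sqrt{\frac{(k-1)M^3}{m\lambda}}+2\,\E[\delta(\bX)]\\
&=a_\cF(\lambda)+O\big((n\lambda)^{-1/2}+n^{-\alpha}+n^{-\beta}\big).
\end{align*}
Assumption \ref{asm:popmin} can be omitted, and so can Assumption \ref{asm:entropy} if $\cF$ is separable.
\end{theorem}

\begin{remark}\label{rmk:probability}
Theorem 5.2 of \cite{Hruza} is stated for $0<\lambda\le1$ and is written without the expectation. In that range the inequality also holds for $\cR^s(\hat f_s)$ itself, with $O_P$ in place of $O$.
\end{remark}

Applying Theorem~\ref{thm:calibration} to $\hat f_s$ and taking expectations gives the guarantee for the learned policy \cite[Corollary 1]{Hruza}.

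\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:oracle},
\[
\E[\cR(g_{\hat f_s})]\le\cR(g^*)+k\Big(\inf_{\cF}\cR^s-\inf_{\cG}\cR^s+a_\cF(\lambda)+O\big((n\lambda)^{-1/2}+n^{-\alpha}+n^{-\beta}\big)\Big).
\]
\end{corollary}

\subsection{Verification of Assumptions}

Assumptions \ref{asm:bounded} and \ref{asm:rates} concern only the identification bounds. For kernel methods, the conditions on $\cF$ can now be checked without an entropy calculation.

\begin{example}\label{ex:kernel}
Let $\mathcal{H}$ be the reproducing kernel Hilbert space of a bounded continuous kernel $\mathsf{k}$ on $\cX$, and let $\cF=\mathcal{H}^{k-1}$. Then $\cF$ is separable, Assumption \ref{asm:empmin} holds, and Assumption \ref{asm:norm} holds with $\kappa^2=\sup_{\bx}\mathsf{k}(\bx,\bx)$. This covers the Gaussian kernel used in \cite{Hruza}, with $\kappa=1$, whether or not $\cX$ is compact.
\end{example}

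\section{Discussion}\label{sec:discussion}

The proof uses two properties of the problem. The penalty is a squared inner product norm, so it equals the cost of translating a Gaussian. Also, a centered Gaussian perturbation changes the mean softmax weights by an amount of the order of its variance. That variance is measured at a single covariate value, which is why the dimension of $\cF$ never appears.

The argument has limits. It relies on the smoothness of the softmax, whereas contraction applies to every Lipschitz loss. It also does not benefit from a small entropy exponent. The calculation in \cite{Hruza} passes through the term $n^{-1/2}\lambda^{-v/4}$ before relaxing it to the stated $(n\lambda)^{-1/2}$. We prove the stated theorem, not this intermediate bound, and we do not claim that its rate is optimal.

\begin{thebibliography}{99}
\bibitem{AC} J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Annals of Statistics} 39 (2011), 2766--2794.
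\bibitem{BalkePearl} A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92 (1997), 1171--1176.
\bibitem{BM} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{Journal of Machine Learning Research} 3 (2002), 463--482.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58 (1963), 13--30.
\bibitem{Hruza} J. Hruza, P. Morzywo{\l}ek, J. Zeitler, S. Bhatt and M. Sachs. Partial identification learning with categorical treatments for individualized treatment rules. arXiv:2608.19853, 2026.
\bibitem{LST} J. Langford and J. Shawe-Taylor. PAC-Bayes \& margins. \emph{Advances in Neural Information Processing Systems} 15, 2002.
\bibitem{LCG} A. Lemire Paquin, B. Chaib-Draa and P. Gigu\`ere. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.
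\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}, 2015.
\bibitem{LS} B. London and T. Sandler. Bayesian counterfactual risk minimization. \emph{International Conference on Machine Learning}, 2019. arXiv:1806.11500.
\bibitem{Manski} C. F. Manski. Nonparametric bounds on treatment effects. \emph{American Economic Review} 80 (1990), 319--323.
\bibitem{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}, 2016. arXiv:1605.00251.
\bibitem{McAllester} D. A. McAllester. PAC-Bayesian model averaging. \emph{Conference on Computational Learning Theory}, 1999.
\bibitem{Nakakita} S. Nakakita. Dimension-free uniform concentration bound for logistic regression. arXiv:2405.18055, 2024.
\bibitem{PuZhang} H. Pu and B. Zhang. Estimating optimal treatment rules with an instrumental variable: a partial identification learning approach. \emph{Journal of the Royal Statistical Society Series B} 83 (2021), 318--345.
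\bibitem{vdVW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{ZhangLiu} C. Zhang and Y. Liu. Multicategory angle-based large-margin classification. \emph{Biometrika} 101 (2014), 625--640.
\bibitem{ZLJ} H. R. Zhang, D. Li and H. Ju. Noise stability optimization for finding flat minima: a Hessian-based regularization approach. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2306.08553.
\end{thebibliography}

\appendix

\section{Additional Results}\label{apx:additional}

Put $K:=(k-1)\kappa^2$, so that Assumption \ref{asm:norm} gives $\|f(\bx)\|_2^2\le K\|f\|^2$. Define the empirical risk at the true bounds, its deviation, and the penalized supremum:
\[
\cR^s_m(f):=\frac1m\sum_{i\in I_2}\cL^s(\bX_i,f),\qquad
\Delta(f):=\cR^s(f)-\cR^s_m(f),\qquad
S:=\sup_{f\in\cF}\{\Delta(f)-\lambda\|f\|^2\}.
\]

\begin{lemma}\label{lem:shift}
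Let Assumptions \ref{asm:bounded} and \ref{asm:norm} hold, and let $\cF$ be separable or satisfy Assumption \ref{asm:entropy}. Then $S$ is measurable and $\E[S]\le8\sqrt{KM^3/(m\lambda)}$.
\end{lemma}

The second lemma settles two formal points and can be skipped for spaces such as those of Example~\ref{ex:kernel}. The wording of Assumption \ref{asm:norm} in \cite{Hruza} lets $\kappa$ depend on $f$, and part (i) shows that this makes no difference. Part (ii) gives the measurability of suprema over a nonseparable $\cF$, which is left implicit there.

\begin{lemma}\label{lem:measurable}
Assumption \ref{asm:entropy} implies the following.
\begin{enumerate}
\item[(i)] Assumption \ref{asm:norm} holds with $\kappa=e^C$.
\item[(ii)] There is a countable set $\cF_0\subseteq\cF$ such that each $f\in\cF$ admits a sequence $f_r\in\cF_0$ with $\|f_r-f\|_\infty\to0$ and $\|f_r\|\to\|f\|$.
\end{enumerate}
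\end{lemma}

\section{Proofs}\label{apx:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:calibration}]
Let $d_a(\bx):=\cL(\bx,a)-\cL(\bx,g^*(\bx))\ge0$. The treatment $g_f(\bx)$ has the largest softmax weight, which is at least $1/k$. Hence
\[
\cR^s(f)-\cR(g^*)=\E\Big[\sum_a p_a(\bX,f)d_a(\bX)\Big]\ge\frac1k\big(\cR(g_f)-\cR(g^*)\big)\ge0 .
\]
For $f(\bx)=r\bw_{g^*(\bx)}$ and $r\to\infty$, every weight $p_a(\bx,f)$ with $a\ne g^*(\bx)$ tends to zero. By dominated convergence the left side then tends to zero, so $\inf_\cG\cR^s=\cR(g^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\bar\delta:=m^{-1}\sum_{i\in I_2}\delta(\bX_i)$. We have $|\hat\cL(\bx,a)-\cL(\bx,a)|\le\delta(\bx)$, and the softmax weights sum to one. So $\hat\cR^s(f)$ is within $\bar\delta$ of $\cR^s_m(f)+\lambda\|f\|^2$ for all $f$ simultaneously. For any fixed $f\in\cF$, the definition of $S$ and the minimality of $\hat f_s$ give
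\begin{equation}\label{eq:basic}
\cR^s(\hat f_s)\le S+\cR^s_m(\hat f_s)+\lambda\|\hat f_s\|^2\le S+\cR^s_m(f)+\lambda\|f\|^2+2\bar\delta .
\end{equation}
Here $\E[\cR^s_m(f)]=\cR^s(f)$, and $\E[\bar\delta]=\E[\delta(\bX)]$ because the two parts of the sample are independent. Take expectations, apply Lemma~\ref{lem:shift}, and take the infimum over $f$. This is the asserted inequality. Bounding the maxima in $\delta$ by sums, Assumption \ref{asm:rates} gives $\E[\delta(\bX)]=O(n^{-\alpha}+n^{-\beta})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
After a change on a null set, $|\cL|\le2M$ everywhere. The map $\Delta$ is continuous for $\|\cdot\|_\infty$. Therefore $S$ is a supremum over a fixed countable set, namely a dense subset of $\cF$ or the set $\cF_0$ of Lemma~\ref{lem:measurable}. By monotone convergence it suffices to bound $\E[S_0]$, where $S_0$ is the maximum of $\Delta(f)-\lambda\|f\|^2$ over finitely many fixed functions.

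Let $V$ be the span of these functions, a Euclidean space. Fix $t>0$ and put $\eta:=K/(t\lambda)$. Let $\xi$ be a Gaussian element of $V$, independent of the data, with density proportional to $h\mapsto e^{-t\lambda\|h\|^2}$. Its covariance is $(2t\lambda)^{-1}$ times the identity.

\emph{Step 1: smoothing.} The linear functional $h\mapsto\langle\bw_b-\bw_a,h(\bx)\rangle$ has norm at most $2\sqrt K$. Its value at $\xi$ is thus a centered normal variable with variance at most $2\eta$, and the exponential of this variable has mean at most $e^\eta$. For $f\in V$, formula \eqref{eq:softmax} and Jensen's inequality for $u\mapsto1/u$ give
\[
q_a:=\E_\xi[p_a(\bx,f+\xi)]\ge\Big(\sum_b e^{\langle\bw_b-\bw_a,f(\bx)\rangle}\,e^{\eta}\Big)^{-1}=e^{-\eta}p_a\ge(1-\eta)p_a,
\]
where $p_a=p_a(\bx,f)$. Both $(p_a)$ and $(q_a)$ sum to one, so $\sum_a|p_a-q_a|=2\sum_a(p_a-q_a)^+\le2\eta$. It follows that $|\E_\xi[\cL^s(\bx,f+\xi)]-\cL^s(\bx,f)|\le4M\eta$ for every $\bx$. Using this in both terms of $\Delta$, we get
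\begin{equation}\label{eq:smooth}
\E_\xi[\Delta(f+\xi)]\ge\Delta(f)-8M\eta .
\end{equation}

\emph{Step 2: translation.} Translate the variable of integration by $f\in V$. Jensen's inequality, $\E_\xi[\xi]=0$ and \eqref{eq:smooth} then give
\begin{align*}
\E_\xi\big[e^{t\Delta(\xi)}\big]
&=\E_\xi\Big[\exp\Big\{t\big(\Delta(f+\xi)-\lambda\|f\|^2-2\lambda\langle f,\xi\rangle_\cF\big)\Big\}\Big]\\
&\ge\exp\Big\{t\big(\Delta(f)-\lambda\|f\|^2-8M\eta\big)\Big\}.
\end{align*}
The left side does not depend on $f$. Hence, for every sample,
\begin{equation}\label{eq:sup}
S_0\le8M\eta+\frac1t\log\E_\xi\big[e^{t\Delta(\xi)}\big].
\end{equation}

\emph{Step 3: averaging over the sample.} Hoeffding's lemma \cite{Hoeffding} states that a centered random variable $Y$ with values in an interval of length $\ell$ satisfies $\E[e^{sY}]\le e^{s^2\ell^2/8}$ for all real $s$. For fixed $h$, the deviation $\Delta(h)$ is an average of $m$ independent such variables with $\ell=4M$, so $\E[e^{t\Delta(h)}]\le e^{2M^2t^2/m}$. Take expectations in \eqref{eq:sup}. Concavity of the logarithm and Fubini's theorem yield
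\[
\E[S_0]\le\frac{8MK}{t\lambda}+\frac{2M^2t}{m}.
\]
At $t=2\sqrt{Km/(M\lambda)}$ the right side equals $8\sqrt{KM^3/(m\lambda)}$.
\end{proof}

For separable $\cF$ the oracle inequality is now proved. We turn to the supplementary claims.

\begin{proof}[Proof of the claim in Remark~\ref{rmk:probability}]
In \eqref{eq:basic}, choose a nonrandom $f$ for which $\cR^s(f)+\lambda\|f\|^2$ is within $m^{-1/2}$ of its infimum. Then
\[
\cR^s(\hat f_s)-\inf_\cF\cR^s-a_\cF(\lambda)\le m^{-1/2}+\big(S+|\Delta(0)|\big)+|\Delta(f)|+2\bar\delta .
\]
The right side is nonnegative, since $S\ge\Delta(0)$. For fixed $h$, bounding the variance gives $\E|\Delta(h)|\le2M/\sqrt m$. For $\lambda\le1$ the right side therefore has mean $O((n\lambda)^{-1/2}+n^{-\alpha}+n^{-\beta})$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measurable}]
(i) Take $\epsilon=1$ and let $Q$ be the point mass at $\bx$. The symmetric interval $\{f^j(\bx):f\in\mathcal{B}_0\}$ is covered by at most $e^C$ intervals of length $2$, so it lies in $[-e^C,e^C]$.

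(ii) For $z=(\bx,j)$, let $e_z$ be the vector in the completion of $\cF$ that represents $f\mapsto f^j(\bx)$. Let $H_0$ be the closed span of these vectors, and suppose that it is not separable. Then for some $\rho>0$ no finite-dimensional subspace is within distance $\rho$ of every $e_z$. For any $r$ we can thus choose $z_i=(\bx_i,j_i)$, $i\le r$, with each $e_{z_i}$ at distance more than $\rho$ from the span of its predecessors. The Gram determinant of these vectors exceeds $\rho^{2r}$. So the closure of $\{(f^{j_i}(\bx_i))_{i\le r}:f\in\mathcal{B}_0\}$ is an ellipsoid in $\mathbb{R}^r$ with larger volume than a ball of radius $\rho$.

Let $Q$ be the empirical measure of $\bx_1,\dots,\bx_r$. A cover of $\mathcal{B}_0$ in $L_2(Q)$ at radius $\rho/(2\sqrt r)$ gives a cover of the ellipsoid by closed Euclidean balls of radius $\rho/2$. Comparing volumes, it has at least $2^r$ members. Thus $r\log2\le C(2\sqrt r/\rho)^v$ for all $r$, which contradicts $v<2$.

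Hence $H_0$ is separable. With $\Pi$ the orthogonal projection onto $H_0$, the set $\{(\Pi f,\|f\|):f\in\cF\}\subseteq H_0\times\mathbb{R}$ has a countable dense subset. Let $\cF_0$ consist of one preimage of each of its points. The claim follows from $\|f-h\|_\infty\le\kappa\|\Pi f-\Pi h\|$.
\end{proof}

\begin{proof}[Proof of the claim in Example~\ref{ex:kernel}]
The reproducing property gives $|f^j(\bx)|\le\sqrt{\mathsf{k}(\bx,\bx)}\,\|f\|$. By continuity of the kernel, the functions $\mathsf{k}(\bx,\cdot)$, with $\bx$ in a countable dense subset of $\cX$, span a dense subspace of $\mathcal{H}$. So $\cF$ is separable. Projecting each component of $f$ onto the span of $\{\mathsf{k}(\bX_i,\cdot):i\in I_2\}$ preserves the values $f(\bX_i)$ and does not increase $\|f\|$. On the resulting finite-dimensional space, $\hat\cR^s$ is continuous and tends to infinity with $\|f\|$, so it attains its infimum.
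\end{proof}

\end{document}
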